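# How far from logistic is far enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allison, Ebner and Smuts derived two tests of fit for the logistic family from a Stein characterisation, one with complex and one with real exponentials. We determine how large the Kolmogorov distance from the family must be for these tests to detect all alternatives uniformly, at a fixed level and with moment or maximum-likelihood estimators. The threshold is $\frac\pi4\sqrt{a/\log n}$ for the first test, with weight $e^{-at^2}$. It is $\pi^2/(8\log\log\log n)$ for the second, whose worst-case power tends to zero below the threshold. Both constants are exact. We then ask what other weights can achieve. For complex exponentials and fixed monotone weights, an integral test describes the attainable rates: $n^{-1/2}\log n\,(\log\log n)^\gamma$ is attainable if, and only if, $\gamma>1/2$. For real exponentials and weights supported in $[-\rho,\rho]$, $\rho<1/2$, the best threshold is $\pi^2/(8\log\log n)$, even if the weights depend on $n$.

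*MSC 2020.* Primary 62G10; secondary 62E10, 62G20.

*Key words.* Goodness-of-fit; logistic distribution; Stein's method; uniform consistency; stability of characterisations.

## 1 Introduction

The logistic law goes back to Verhulst's work on population growth and is now a standard model for errors and log-lifetimes. Its fit can be checked with the empirical distribution function (Stephens, 1979) or with empirical transforms (Meintanis, 2004). Allison, Ebner and Smuts (2023) added two statistics based on a Stein characterisation. They proved that the first is consistent against fixed absolutely continuous alternatives with finite variance, and studied the second by simulation.

An omnibus test has appreciable local power in only finitely many directions (Janssen, 2000), and unregularised kernel Stein tests can be suboptimal over smoothness classes in $\chi^2$-distance (Hagrass et al., 2024). Gorham and Mackey (2017) show when a small kernel Stein discrepancy forces weak closeness to the target. Their conditions exclude the logistic law, and they point out that such control can fail when the score is bounded. McCullagh (1994) perturbed the normal density by an oscillation that barely changes its moment generating function. None of these results says how close to the logistic family the two tests remain uniformly consistent. We answer this question and show how far a change of weight improves the answer.

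Let $f$ and $F$ be the standard logistic density and distribution function, so that $e^{-|x|}/4\le f(x)\le\min(e^{-|x|},1/4)$. Put $\tau(x)=\tanh(x/2)=-f'(x)/f(x)$. We identify densities with their laws. A law $Q$ has distribution function $F_Q$ and Stein transform
$$D_Q(z)=\int\xi(z,x)\,Q(dx),\qquad \xi(z,x)=(z-\tau(x))e^{zx}=\frac{(f(x)e^{zx})'}{f(x)}.$$

Given iid observations $X_1,\dots,X_n$, let $(\hat\beta,\hat\gamma)$ minimise
$$M_n(\beta,\gamma)=\frac1n\sum_{j=1}^nV(\beta X_j-\gamma)-\log\beta,\qquad \beta>0,\ \gamma\in\mathbb R .$$
Throughout, either $V=-\log f$, which gives the maximum-likelihood estimators, or $V(x)=3x^2/(2\pi^2)$, which gives the moment estimators. Let $Q_n$ be the empirical law of the scaled residuals $Y_j=\hat\beta X_j-\hat\gamma$. The function $\psi(x)=xV'(x)-1$ is even, increases with $|x|$, and satisfies $\int\psi f=\int\psi\,dQ_n=0$.

We study the affine invariant statistics
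$$T_{n,\omega}=n\int|D_{Q_n}(it)|^2\omega(t)\,dt,\qquad S_{n,w}=n\int_{-1}^1D_{Q_n}(t)^2w(t)\,dt .$$
Here $w\ge0$ and $0<\int w<\infty$. The weight $\omega$ is *admissible*: it is independent of $n$, even, positive and non-increasing on $[0,\infty)$, with $\int(1+t^2)\omega(t)\,dt<\infty$. The statistics of Allison et al. are $T_{n,a}$, with $\omega(t)=e^{-at^2}$, and $S_n$, with $w=1/2$.

Fix $\alpha\in(0,1)$. Each test rejects if its statistic exceeds the $(1-\alpha)$-quantile of its null distribution, or if all observations coincide. Define
$$d(P)=\inf_{\mu\in\mathbb R,\ \sigma>0}\ \sup_x\Big|F_P(x)-F\Big(\frac{x-\mu}\sigma\Big)\Big|,\qquad \Pi_n(\varepsilon)=\inf_{P:\ d(P)\ge\varepsilon}\mathbb P_P(\text{rejection}),$$
where $P$ ranges over all laws on $\mathbb R$ and $\inf\emptyset=1$. A test has *radius* $r_n$ if, for every $\eta\in(0,1)$,
$$\Pi_n((1+\eta)r_n)\to1\qquad\text{and}\qquad\limsup_{n\to\infty}\Pi_n((1-\eta)r_n)\le\alpha .$$

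The table summarises Theorems 4.1, 4.2, 5.2 and 5.3. In it, $(\ell_n)$ is positive and non-decreasing.

| Statistic | Radius with the original weight | What other weights achieve |
|---|---|---|
| $T_{n,\omega}$ | $\dfrac\pi4\sqrt{\dfrac a{\log n}}$ | Some admissible $\omega$ gives $\Pi_n(\ell_n\log n/\sqrt n)\to1$ exactly when $\sum_n(n\,\ell_n^2\log n)^{-1}<\infty$. |
| $S_{n,w}$ | $\dfrac{\pi^2}{8\log\log\log n}$ | Among weights supported in $[-\rho,\rho]$, $\rho<1/2$, the best radius is $\pi^2/(8\log\log n)$. |

All upper bounds use one observation. Let $\hat P_n$ be the empirical law of the sample. Then $d(P)\le\|F_{\hat P_n}-F_P\|_\infty+\|F_{Q_n}-F\|_\infty$. If acceptance implies $\|F_{Q_n}-F\|_\infty\le r$, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) therefore gives
$$\Pi_n(\varepsilon)\ge1-2\exp(-2n(\varepsilon-r)^2),\qquad\varepsilon>r.\tag{1}$$
To apply (1) we need a quantitative form of the characterisation. It combines the smoothing of a Stein solution, as in Gorham and Mackey (2017), with Beurling's majorant, whose use in Esseen-type inequalities is described by Vaaler (1985). The condition $\int\psi\,dQ=0$ compensates for the bounded score. The letters $c,C$ denote positive constants that may change from line to line and depend only on parameters held fixed.

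**Theorem 1.1.** *Let $\theta\in(0,1)$. For every law $Q$ with $\int\psi\,dQ=0$ and every $N\ge3$,*
$$\|F_Q-F\|_\infty\le\frac{\pi}{4\theta N}+C\Big(\frac1{N^2}+\log N\int_{|t|\le1}|D_Q(it)|\,dt+\int_{1\le|t|\le N}\frac{|D_Q(it)|}{t^2}\,dt\Big),$$
*where $C$ depends only on $\theta$.*

*Proof.* By reflection it suffices to bound $F_Q(x_0)-F(x_0)$ from above. Beurling's function $B$ is entire of exponential type $2\pi$. On $\mathbb R$ it is bounded, $B'$ is integrable, $B\ge\operatorname{sgn}$ and $\int(B-\operatorname{sgn})=1$ (Vaaler, 1985). Hence
$$b(x)=\tfrac12+\tfrac12B\big(\theta N(x_0-x)/(2\pi)\big)$$
majorises the indicator of $(-\infty,x_0]$, has spectrum in $[-\theta N,\theta N]$, and satisfies $\int bf\le F(x_0)+\pi/(4\theta N)$.

Put $M=2\log N$, so that $\psi(M)\ge c$. Take a smooth $\chi$ with values in $[0,1]$ and $|\chi'|+|\chi''|\le C$, equal to 1 on $[-M,M]$ and to 0 outside $[-M-1,M+1]$. Define
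$$h=(b-\lambda\psi-m)\chi,\qquad\lambda=\|b\|_\infty/\psi(M),$$
with $m$ determined by $\int hf=0$. Then $m\int\chi f=\int b\chi f+\lambda\int\psi(1-\chi)f$, whence $0\le m\le\int bf+CN^{-2}$. Since $b-\lambda\psi-m\le0$ for $|x|\ge M$, we have $h\ge b-\lambda\psi-m$ everywhere. Thus
$$F_Q(x_0)-F(x_0)\le\frac\pi{4\theta N}+\frac C{N^2}+\int h\,dQ.\tag{2}$$

On the support of $\chi$, the function $\lambda\psi$, its first two derivatives and its total variation are bounded by $C$. So $\|h\|_\infty+\|h'\|_1\le C$ and $\|h\|_1\le CM$. The function $u(x)=f(x)^{-1}\int_{-\infty}^xhf$ has compact support and solves $u'-\tau u=h$. Integrating $(fu)'=fh$ over $[x,\infty)$ if $x\ge0$, and over $(-\infty,x]$ otherwise, gives
$$|u(x)|\le4\int e^{-|x-y|}|h(y)|\,dy .$$
Hence $\|u\|_\infty+\|u'\|_\infty\le C$ and $\|u\|_1\le CM$. The same estimate for the equation $u''-\tau u'=h'+\tau'u$ gives $\|u'\|_1\le C$, and then $\|u''\|_1\le C$. Therefore $\hat u(t)=\int u(x)e^{-itx}dx$ satisfies $|\hat u(t)|\le C\min(M,t^{-2})$.

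Let $k$ be a real even Schwartz function with $\hat k=1$ near $[-\theta,\theta]$ and $\hat k=0$ outside $[-1,1]$. For $k_N(y)=Nk(Ny)$ we have
$$\int k_N=1,\quad\int yk_N=0,\quad\int y^2|k_N|\le CN^{-2},\quad b*k_N=b,\quad b*(yk_N)=0 .$$
Second-order Taylor expansions of $\chi$ and of $(\lambda\psi+m)\chi$ now give $h*k_N=h+O(N^{-2})$ uniformly. Also,
$$(\tau(x-y)-\tau(x))\,u(x-y)=-y\tau'(x)u(x)+O(y^2).$$
So $v=u*k_N$ satisfies
$$v'-\tau v=h*k_N+(\tau u)*k_N-\tau\,(u*k_N)=h+O(N^{-2}).$$
By Fourier inversion, $\int(v'-\tau v)\,dQ=(2\pi)^{-1}\int\hat u(t)\hat k(t/N)D_Q(it)\,dt$. Inserting this in (2) finishes the proof. ∎

Section 2 gives the limit theory that we need, and Section 3 constructs alternatives that are hard to detect. The two tests are treated in Sections 4 and 5. Section 6 lists open questions.

## 2 Limit behaviour under the null hypothesis and under close alternatives

Call a sequence $(p_n)$ of even densities *regular* if it converges weakly to $f$, $\sup_n\int x^6p_n<\infty$ and $\sqrt n\int\psi p_n\to0$. The null sequence $p_n=f$ is regular. For samples of size $n$ from a regular sequence, the Appendix shows that
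$$\sqrt n\,\hat\gamma=\frac{c_1}{\sqrt n}\sum_jV'(X_j)+o_{\mathbb P}(1),\qquad\sqrt n(\hat\beta-1)=-\frac{c_2}{\sqrt n}\sum_j\psi(X_j)+o_{\mathbb P}(1).\tag{3}$$
Both expressions are $O_{\mathbb P}(1)$, and $c_1,c_2$ depend only on $V$.

**Theorem 2.1.** *Let $(p_n)$ be regular with $p_n\le Cf$, and let $\sqrt nD_{p_n}\to0$ locally uniformly on $\{|\operatorname{Re}z|<1/2\}$.*

*(a) If $\omega$ is admissible and $n\int|D_{p_n}(it)|^2\omega(t/\kappa)\,dt\to0$ for some $\kappa>1$, then the power of $T_{n,\omega}$ at $p_n$ tends to $\alpha$. The critical values of $T_{n,\omega}$ are bounded.*

*(b) If $\rho<1/2$ and the weights $w_n$ vanish outside $[-\rho,\rho]$, then the power of $S_{n,w_n}$ at $p_n$ tends to $\alpha$. The critical values are bounded if $w_n$ does not depend on $n$.*

*Proof.* Let $\Omega$ be a bounded open rectangle in $\{|\operatorname{Re}z|\le\rho'\}$, where $0<\rho'<1/2$. Let $\mathbb H$ be the Hilbert space of square integrable analytic functions on $\Omega$. Convergence in $\mathbb H$ implies locally uniform convergence of all derivatives. On $\Omega$, the functions $\xi,\partial_x\xi,\partial_x^2\xi$ are bounded by $Ce^{\rho'|x|}$. A Taylor expansion, the law of large numbers and (3) give
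$$Z_n:=\sqrt nD_{Q_n}=n^{-1/2}\sum_j\zeta(\cdot,X_j)+o_{\mathbb P}(1)\quad\text{in }\mathbb H,$$
where, with $X\sim f$,
$$\zeta(z,x)=\xi(z,x)-c_1V'(x)\,\mathbb E[\partial_x\xi(z,X)]-c_2\psi(x)\,\mathbb E[X\partial_x\xi(z,X)].$$
Couple $X_j$ with $X_j^0\sim f$ by the quantile transform. Then
$$\mathbb E\Big\|n^{-1/2}\sum_j\big(\zeta(\cdot,X_j)-\zeta(\cdot,X_j^0)\big)\Big\|^2\le\mathbb E\|\zeta(\cdot,X_1)-\zeta(\cdot,X_1^0)\|^2+n\|\mathbb E\zeta(\cdot,X_1)\|^2 .$$
The first term tends to 0 by uniform integrability, and the second by assumption. By the central limit theorem in $\mathbb H$, $Z_n$ converges in distribution to the centred Gaussian process $Z$ with the covariances of $\zeta(\cdot,X)$. This is also the limit under the null hypothesis.

Put $l=0$ for moment estimators. Put $l=2$ for maximum likelihood, in which case $Z_n(0)=Z_n'(0)=0$. The continuous process $\tilde Z(t)=Z(t)/t^l$ has positive variance at every $t\in(-1/2,1/2)$. Otherwise one of the following would be a linear combination of $V'$ and $\psi$:

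- $\xi(t,\cdot)$, if $t\ne0$. But this function grows exponentially.
- $\tau$, if $t=0$ and $l=0$. But $V'$ and $\psi$ are then polynomials.
- $2x-x^2\tau(x)$, if $t=0$ and $l=2$. But $V'$ and $\psi$ then grow at most linearly.

The squared norm of a non-zero centred Gaussian element of a separable Hilbert space has a continuous distribution function, strictly increasing on $(0,\infty)$. So it suffices to obtain the same limit of this form under $p_n$ and under $f$.

(b) Rescaling $w_n$ does not change the test, so let $t^{2l}w_n(t)\,dt$ be a probability measure. Every subsequence has a further subsequence along which these measures converge weakly to some $\nu$. Along it, $S_{n,w_n}$ converges in distribution to $\int\tilde Z^2d\nu$ under both hypotheses.

(a) For each $R$, the integral $\int_{-R}^R|Z_n(it)|^2\omega(t)\,dt$ converges in distribution to its analogue for $Z$, which is non-zero by analyticity. For the tails, note that
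$$\hat\beta e^{it\hat\gamma}D_{Q_n}(it)=D_{\hat P_n}(i\hat\beta t)+\frac1n\sum_j\big(\tau(X_j)-\hat\beta\tau(Y_j)\big)e^{it\hat\beta X_j}.$$
The last term is $O_{\mathbb P}(n^{-1/2})$ uniformly in $t$. If $1/\kappa\le\hat\beta\le\kappa$, monotonicity of $\omega$ gives
$$n\int_{|t|>R}|D_{\hat P_n}(i\hat\beta t)|^2\omega(t)\,dt\le\kappa n\int_{|s|>R/\kappa}|D_{\hat P_n}(is)|^2\omega(s/\kappa)\,ds .$$
The right side has expectation at most $\kappa\int_{|s|>R/\kappa}(1+s^2)\omega(s/\kappa)\,ds+o(1)$. Letting $n\to\infty$ and then $R\to\infty$ shows that $T_{n,\omega}$ is tight and converges in distribution to $\int|Z(it)|^2\omega(t)\,dt$. ∎

The statistic $S_n$ is not covered, because $\xi(t,X)$ has infinite variance for $1/2\le|t|<1$. We only need its first-order behaviour. Write $\|\cdot\|_*$ for the norm of $L^2([-1,1],dt/2)$, so that $S_n=n\|D_{Q_n}\|_*^2$. From $|1-s-\tau(x)|\le s+2e^{-x}$ for $s,x\ge0$, and by symmetry,
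$$\|\xi(\cdot,x)\|_*^2\le Ce^{2|x|}(1+|x|)^{-3}.\tag{4}$$
Suppose that $(p_n)$ is regular and that $\max_j|X_j|$ and $n^{-1}\sum_je^{|X_j|}$ are $O_{\mathbb P}(\log n)$. Since $|\partial_x\xi(t,x)|\le Ce^{|x|}$ for $|t|\le1$, (3) gives
$$\|D_{Q_n}-D_{\hat P_n}\|_*=O_{\mathbb P}(n^{-1/2}\log^2n).\tag{5}$$

**Lemma 2.2.** *Under the null hypothesis, $S_n\log n/n\to1/2$ in probability. Hence the critical value of $S_n$ is $(1+o(1))\,n/(2\log n)$.*

*Proof.* Let $L=\log n+\log\log n$. With probability tending to one, $\max_j|X_j|\le L$. As $\int_{-L}^Le^{|x|}f\le2L$, (5) applies, and we may replace $D_{Q_n}$ by $n^{-1}\sum_j\xi(\cdot,X_j)1\{|X_j|\le L\}$. The mean of this average is $t\mapsto2f(L)\sinh(tL)$, with squared norm $(1+o(1))/(2L)$. By (4), the expected squared distance from the mean is at most $Ce^L/(nL^3)=O(L^{-2})$. ∎

## 3 Alternatives that are hard to detect

An excess of mass on a short interval cannot be absorbed by refitting the parameters.

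**Lemma 3.1.** *Consider laws $P$ and intervals $I$, indexed by $\varepsilon\to0$, such that $\|F_P-F\|_\infty=O(\varepsilon)$ and the length of $I$ tends to 0. Then $2d(P)\ge P(I)-\int_If-o(\varepsilon)$.*

*Proof.* Only logistic distribution functions $H$ with $\|H-F\|_\infty=O(\varepsilon)$ matter in the infimum. For these, the affine map $F^{-1}\circ H$ differs from the identity by $O(\varepsilon)$ at 0 and at 1. Hence $\|H'-f\|_\infty=O(\varepsilon)$. Now use $2\|F_P-H\|_\infty\ge P(I)-\int_IH'$. ∎

The next construction sharpens the idea of McCullagh (1994). It gathers the mass near the mode into spikes at spacing $2\pi/N$. We prescribe $f\cdot(p/f)'$ instead of $p$, so that the poles of $\tau$ do not enter the Stein transform. A free phase is used to satisfy the scale equation exactly.

**Theorem 3.2.** *Let $\theta\in(0,1)$. For all large $N$ there is a smooth, positive, even density $p=p^{(N)}$ with the following properties, where $c,C$ do not depend on $N$.*

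1. *$\int\psi p=0$ and $\|F_p-F\|_\infty\le C/N$.*
2. *$|p/f-1|\le C(e^{-c|x|}+1/N)$ and $|(p/f)'|\le CNe^{-c|x|}$.*
3. *$d(p)\ge\theta\pi/(4N)$.*
4. *For $|\operatorname{Re}z|<1$ and $|\operatorname{Im}z|\le N$,*
$$|D_p(z)|\le CN\exp\big(-c\,e^{\theta\pi(N-|\operatorname{Im}z|)/2}\big).\tag{6}$$

*Proof.* We first build an envelope. Let $\phi(x)=\int\exp(-\cosh(\theta\pi s))e^{-isx}ds$. This function is real and $\phi(0)>0$. Fix $\sigma_0\in(1/2,1/(2\theta))$. For $|\sigma|\le\sigma_0$, a shift of contour gives $e^{\sigma x}\phi(x)=\int\Phi_\sigma(s)e^{-isx}ds$, where
$$\Phi_\sigma(s)=\exp\big(-\cosh(\theta\pi(s-i\sigma))\big),\qquad|\Phi_\sigma(s)|\le\exp(-c\,e^{\theta\pi|s|}).$$
In particular $\phi,\phi',\phi''$ are $O(e^{-\sigma_0|x|})$. Moreover, $\int e^{(2\sigma+iy)x}\phi(x)^2dx=2\pi(\Phi_\sigma*\Phi_\sigma)(y)$, and one of the two arguments in the convolution has modulus at least $|y|/2$. Hence $g=\phi^2$ satisfies
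$$\Big|\int e^{zx}g(x)\,dx\Big|\le C\exp\big(-c\,e^{\theta\pi|\operatorname{Im}z|/2}\big),\qquad|\operatorname{Re}z|\le1.\tag{7}$$
With other constants, (7) holds for $g=\phi^2R^2$, where $R$ is any fixed real trigonometric polynomial. The function $G=g/f\ge0$ and its first two derivatives are then $O(e^{-c|x|})$.

Fix a small $\eta>0$ and choose $x_0\in(0,\eta)$ with $\phi>0$ on $[0,2x_0]$. Let $G_0$ be the tent function on $[0,2x_0]$ with peak $1-2\eta$ at $x_0$. Extend $\sqrt{G_0f}/\phi$ by zero, periodise it with a long period, and approximate it uniformly by $R$. Since $\phi^2/f$ is bounded and vanishes at infinity, we can achieve $\|G-G_0\|_\infty\le\eta/2$. Then
$$G(x)+G(-x)\le1-\eta,\qquad G(x_0)\ge1-3\eta .$$

Next let $K\ge0$ be a $2\pi$-periodic Fejér kernel with mean 1 and $\int_{-\eta}^\eta K\ge2\pi(1-\eta)$. For a phase $\varphi\in[0,2\pi]$, put
$$v(x)=N\int_{-\infty}^xG(y)K'(Ny+\varphi)\,dy,\qquad p(x)=f(x)\Big(1+v(x)+v(-x)-2\int vf\Big).$$
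The function $K-1$ has a bounded primitive. Integration by parts therefore gives, uniformly in $x$ and $\varphi$,
$$v(x)=G(x)\big(K(Nx+\varphi)-1\big)+O(1/N),\qquad\int_{-\infty}^xvf=O(1/N).$$
This proves property 2 and $\|F_p-F\|_\infty\le C/N$. For large $N$ it also gives
$$p(x)/f(x)\ge G(x)K(Nx+\varphi)+\eta/2,\tag{8}$$
so $p$ is a positive density.

The quantity $\int\psi p=2\int\psi vf$ is continuous in $\varphi$ and has average zero over $[0,2\pi]$. Choose $\varphi$ to be one of its zeros. This completes property 1.

Let $I$ have length $2\eta/N$ and be centred at a point nearest to $x_0$ at which $Nx+\varphi\in2\pi\mathbb Z$. By (8) and Lemma 3.1,
$$Nd(p)\ge f(x_0)\big(\pi(1-\eta)(1-3\eta)-\eta\big)-o(1).$$
As $f(0)=1/4$, property 3 follows if $\eta$ was chosen small enough.

Finally, integration by parts gives
$$D_p(z)=-\int e^{zx}f(x)(p/f)'(x)\,dx=-N\int(e^{zx}-e^{-zx})\,g(x)K'(Nx+\varphi)\,dx.\tag{9}$$
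The factor $K'(Nx+\varphi)$ is a linear combination of a fixed number of terms $e^{ijNx}$, with integers $j\ne0$ and bounded coefficients. So (7) implies (6). ∎

## 4 The test based on complex exponentials

**Theorem 4.1.** *For each fixed $a>0$, the test based on $T_{n,a}$ has radius $r_n=\frac\pi4\sqrt{a/\log n}$.*

*Proof.* Fix $\theta\in(0,1)$ and first take $N=\theta\sqrt{\log n/a}$. The critical values are bounded, so acceptance implies
$$\int_{-N}^N|D_{Q_n}(it)|^2dt\le Ce^{aN^2}/n=Cn^{\theta^2-1}.$$
Theorem 1.1 then gives $\|F_{Q_n}-F\|_\infty\le(\theta^{-2}+o(1))r_n$, and (1) applies.

For the lower bound take $N=\theta^{-3}\sqrt{\log n/a}$ and $p_n=p^{(N)}$. This sequence is regular, $p_n\le Cf$, and $d(p_n)\ge\theta^4r_n$. By (6), $D_{p_n}(z)$ is smaller than every power of $1/n$, uniformly for $|\operatorname{Re}z|<1$ and $|\operatorname{Im}z|\le\theta N$. Since always $|D_{p_n}(it)|^2\le1+t^2$,
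$$n\int_{|t|>\theta N}|D_{p_n}(it)|^2e^{-a\theta^2t^2}dt\le CNn^{1-1/\theta^2}\to0 .$$
Theorem 2.1(a), with $\kappa=1/\theta$, shows that the power at $p_n$ tends to $\alpha$. In both bounds, $\theta$ may be taken arbitrarily close to 1. ∎

Slowly decaying weights do much better. They still cannot reach the rate $n^{-1/2}$, which the Kolmogorov–Smirnov test attains by (1).

**Theorem 4.2.** *Let $(\ell_n)_{n\ge2}$ be positive and non-decreasing, and put $\varepsilon_n=\ell_n\log n/\sqrt n$. If*
$$\sum_{n\ge2}\frac1{n\,\ell_n^2\log n}<\infty,\tag{10}$$
*then there is an admissible $\omega$ for which the test based on $T_{n,\omega}$ satisfies $\Pi_n(\varepsilon_n)\to1$. If the series diverges, then $\liminf_n\Pi_n(\varepsilon_n)\le\alpha$ for every admissible $\omega$.*

*Proof.* Put $n_k=2^{2^k}$, $k\ge0$. By monotonicity, (10) is equivalent to $\sum_k\ell_{n_k}^{-2}<\infty$.

Suppose this holds. Choose a summable sequence $W_k>0$ with $W_k\ell_{n_k}^2\to\infty$. Define
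$$\omega(t)=|t|^{-3}\sum_{j\ge k}2^{-j}W_j\qquad\text{for }n_k\le|t|<n_{k+1},$$
and $\omega=\omega(2)$ on $(-2,2)$. Since $\int_{n_k}^{n_{k+1}}dt/t=2^k\log2$, this weight is admissible. For $n_k\le n<n_{k+1}$ take $N=n_{k+1}$, so that $n\le N\le n^2$. Then
$$\int_1^N\frac{dt}{t^4\omega(t)}\le C+C\ell_n^2\sum_{j\le k}\frac{4^j}{W_j\ell_{n_j}^2}=o(\ell_n^2\log^2n).$$
Also $\log N=o(\ell_n\log n)$, because $\ell_n\to\infty$. Acceptance implies $T_{n,\omega}\le C$. Theorem 1.1 and the Cauchy–Schwarz inequality then give $\|F_{Q_n}-F\|_\infty=o(\varepsilon_n)$, and (1) applies.

Now suppose that the series diverges, and let $\omega$ be admissible. We perturb $f$ by a dyadic version of the truncated kernel $1/x$, whose Fourier transform is classically bounded. Fix a smooth odd $g_0$ supported in $[-1,1]$ with $\int_0^1g_0=1$. For $k\ge3$, $n=n_k$ and $J=2^{k-3}$, put
$$g(x)=\frac1J\sum_{J<j\le2J}2^jg_0(2^jx),\qquad p_n(x)=f(x)+4\varepsilon_n\big(g(x-1)+g(-x-1)\big).$$
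Write $s=1+|t|$. Using either $\int g_0=0$ or an integration by parts, we obtain
$$\Big|\int\xi(it,\pm(x+1))\,2^jg_0(2^jx)\,dx\Big|\le Cs\min(s2^{-j},2^j/s).$$
Hence $|D_{p_n}(it)|\le C\varepsilon_nJ^{-1}s\,m_k(t)$, where $m_k(t)=\sum_{J<j\le2J}\min(s2^{-j},2^j/s)$. The ranges of $j$ are disjoint for different $k$, so $\sum_km_k(t)\le4$. The numbers $U_k=\int s^2m_k(t)^2\omega(t/2)\,dt$ are therefore summable, and
$$n\int|D_{p_n}(it)|^2\omega(t/2)\,dt\le C\ell_{n_k}^2U_k .$$

The sum of $\ell_{n_k}^{-2}$ over those $k$ with $\ell_{n_k}\le k$ still diverges. So there is a subsequence on which $\ell_{n_k}\le k$ and $\ell_{n_k}^2U_k\to0$. Along it, $p_n-f$ is supported in $[-2,2]$ and is uniformly $O(\varepsilon_nn^{1/4})=o(1)$. Thus $p_n$ is eventually an even density with $p_n\le2f$. For smooth $h$,
$$\Big|\int h\,(p_n-f)\Big|\le C\varepsilon_nn^{-1/8}\sup_{[-2,2]}|h'|,$$
and $\varepsilon_nn^{-1/8}=o(n^{-1/2})$. All assumptions of Theorem 2.1(a) now hold with $\kappa=2$, so the power at $p_n$ tends to $\alpha$ along the subsequence.

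Finally, $\|F_{p_n}-F\|_\infty=O(\varepsilon_n)$, and $p_n-f$ has integral $4\varepsilon_n$ over $[1,1+2^{-J}]$. By Lemma 3.1, $d(p_n)\ge\varepsilon_n$ eventually. ∎

In particular, the rate $n^{-1/2}\log n\,(\log\log n)^\gamma$ is attainable by an admissible weight exactly when $\gamma>1/2$.

## 5 The test based on real exponentials

Here smallness of $D_Q$ on a real interval must be carried to the imaginary axis. Because $Q$ is a positive measure, the length of the interval does not affect the leading constant.

**Lemma 5.1.** *Fix $\rho\in(0,1]$. Uniformly over laws $Q$ with bounded support, $\int\psi\,dQ=0$ and $\int_{-\rho}^\rho D_Q(t)^2dt\le\delta$,*
$$\|F_Q-F\|_\infty\le(1+o(1))\frac{\pi^2}{8\log\log(1/\delta)}\qquad\text{as }\delta\to0 .$$

*Proof.* We may assume $\rho\le1/2$. Put $r=\rho/4$, $\lambda=\log(1/\delta)$ and $D=D_Q$. Integrate the inequality
$$\int_{3r}^{4r}(\tau(x)-t)e^{tx}dt\ge c\,e^{3rx}-C$$
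and its reflection against $Q$. This gives $\int e^{3r|x|}dQ\le C$. So $D$ and $D'$ are bounded on $|z|\le2r$, and the $L^2$-bound yields $|D|\le C\delta^{1/3}$ on $[-2r,2r]$. The two-constants theorem, applied to the upper and lower halves of the disc $|z|<2r$, gives
$$|D(z)|\le Ce^{-c_0\lambda},\qquad|z|\le r,\tag{11}$$
for some $c_0>0$.

Next we improve the exponential moment. Fix $\theta\in(0,1)$, let $m$ be the largest odd integer with $r^{-m}\le e^{c_0\lambda}$, and put
$$u(x)=\sum_{k\le m,\ k\text{ odd}}\frac{(\theta x)^k}{k!}.$$
By (11) and Cauchy's estimates,
$$\Big|\int(u'-\tau u)\,dQ\Big|\le\sum_{k\le m}\frac{|D^{(k)}(0)|}{k!}\le C .$$
For $y\ge0$ we have $\sum_{k=0}^m(-y)^k/k!\le e^{-y}\le1$, and hence $u'\le\theta(1+|u|)$. As $|u|\le e^{|x|}$ and $|\tau|\to1$ at infinity,
$$\tau u-u'\ge(|\tau|-\theta)|u|-\theta\ge\tfrac12(1-\theta)|u|-C .$$
Thus $\int|u|\,dQ\le C$. For $|x|\le m/3$, the difference $|\sinh(\theta x)-u(x)|$ is at most $\sum_{k>m}(e/3)^k\le C$. Consequently $\int_{|x|\le m/3}e^{\theta|x|}dQ\le C$.

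Let $\tilde D(z)=\int_{|x|\le m/3}\xi(z,x)\,Q(dx)$. The first moment bound gives $|D(z)-\tilde D(z)|\le C(1+|z|)e^{-c\lambda}$ for $|\operatorname{Re}z|\le r$. So $\tilde D(z)/(z+2)$ is bounded by $Ce^{-c\lambda}$ on $|z|\le r$. By the second moment bound, it is bounded by $C$ on the strip $|\operatorname{Re}z|<\theta$.

The map $z\mapsto\tan(\pi z/(4\theta))$ sends this strip conformally onto the unit disc. Hadamard's three-circles theorem therefore gives
$$\frac{|\tilde D(it)|}{|it+2|}\le C\exp\Big(-c\lambda\Big(1-\tanh\frac{\pi|t|}{4\theta}\Big)\Big)\le C\exp\big(-c\lambda e^{-\pi|t|/(2\theta)}\big).$$
With $N=2\theta^2\pi^{-1}\log\lambda$, it follows that $|D(it)|\le CN\exp(-c\lambda^{1-\theta})$ for $|t|\le N$. Theorem 1.1 gives $\|F_Q-F\|_\infty\le(1+o(1))\pi^2/(8\theta^3\log\lambda)$, and $\theta<1$ was arbitrary. ∎

**Theorem 5.2.** *The test based on $S_n$ has radius $r_n=\pi^2/(8\log\log\log n)$. Moreover, $\Pi_n((1-\eta)r_n)\to0$ for every $\eta\in(0,1)$.*

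*Proof.* By Lemma 2.2, acceptance implies $\int_{-1}^1D_{Q_n}^2\le C/\log n$. Lemma 5.1 and (1) give the upper bound.

For the lower bound fix $\theta\in(0,1)$ and put
$$N=\frac{2}{\pi\theta^2}\log\log\log n,\qquad p=p^{(N)},\qquad L=\tfrac34\log n .$$
Then $d(p)\ge\theta^3r_n$, and (6) gives
$$\sup_{|t|<1}|D_p(t)|\le CN\exp\big(-c(\log\log n)^{1/\theta}\big)=o(1/L).$$
We modify the tails of $p$ so that $S_n$ becomes smaller than under the null hypothesis. Define
$$A_np_n(x)=p(x)1\{|x|\le L\}+Lf(x)1\{L<|x|\le L+1\},$$
with normalising constant $A_n=1+O(Le^{-L})$. Since $\int(1+x^6)|p_n-p|=o(n^{-1/2})$, the sequence $(p_n)$ is regular and $d(p_n)\ge(\theta^3-o(1))r_n$.

For $|t|<1$, integration by parts gives
$$\begin{aligned}A_nD_{p_n}(t)={}&2p(L)\sinh(tL)-\int_{-L}^Le^{tx}f\,(p/f)'\,dx\\&+2L\big(f(L+1)\sinh(t(L+1))-f(L)\sinh(tL)\big).\end{aligned}$$
By (9) and property 2 of Theorem 3.2, the integral equals $-D_p(t)+O(Ne^{-cL})=o(1/L)$, and $p(L)/f(L)\to1$. Also $2f(y)\sinh((1-s)y)=e^{-sy}+O(e^{-y})$ for $0\le s\le1$. Hence, uniformly for $0<s\le1$,
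$$A_nD_{p_n}(1-s)=e^{-sL}\big(1+o(1)-L(1-e^{-s})\big)+o(1/L).$$
The function $D_{p_n}$ is odd. Substituting $s=u/L$ and using dominated convergence, we find
$$L\|D_{p_n}\|_*^2\to\int_0^\infty e^{-2u}(1-u)^2du=\frac14 .$$

By (4), $\mathbb E\|D_{\hat P_n}-D_{p_n}\|_*^2\le Ce^L/n=Cn^{-1/4}$. Since $\int e^{|x|}p_n\le CL$, (5) applies as well. Thus $S_n\log n/n\to1/3$ in probability under $p_n$. On this scale the critical value tends to $1/2$, so the power at $p_n$ tends to 0. Finally, take $\theta$ close to 1. ∎

Let $n(\varepsilon)$ be the sample size from which on $S_n$ has power at least $1/2$ against every $P$ with $d(P)\ge\varepsilon$. Theorem 5.2 implies
$$n(\varepsilon)=\exp\exp\exp\Big(\frac{\pi^2+o(1)}{8\varepsilon}\Big),\qquad\varepsilon\to0 .$$
Restricting the weight to a compact interval on which the summands have finite variance removes exactly one of the three exponentials.

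**Theorem 5.3.** *Fix $\rho\in(0,1/2)$ and put $r_n=\pi^2/(8\log\log n)$. For every sequence of weights $w_n$ vanishing outside $[-\rho,\rho]$, and every $\eta\in(0,1)$, the test based on $S_{n,w_n}$ satisfies $\limsup_n\Pi_n((1-\eta)r_n)\le\alpha$. With the uniform weight on $[-\rho,\rho]$, the test has radius $r_n$.*

*Proof.* Fix $\theta\in(0,1)$, and take $N=2(\pi\theta^2)^{-1}\log\log n$ and $p_n=p^{(N)}$. Then $d(p_n)\ge\theta^3r_n$. On compact subsets of $\{|\operatorname{Re}z|<1\}$, (6) gives
$$|D_{p_n}|\le CN\exp\big(-c(\log n)^{1/\theta}\big)=o(n^{-1/2}).$$
Theorem 2.1(b) proves the first claim. For the uniform weight the critical values are bounded, so Lemma 5.1 with $\delta=C/n$ and (1) prove the second. ∎

## 6 Conclusion and open questions

With moment or maximum-likelihood estimators, both tests of Allison et al. are uniformly consistent over all laws at a fixed Kolmogorov distance from the logistic family. No density or moment assumption is needed. Their radii shrink very slowly, however. Admissible weights bring the first test to within logarithmic factors of the parametric rate. For the second, weights supported in $[-\rho,\rho]$, $\rho<1/2$, leave the required sample size doubly exponential. These are asymptotic worst-case statements, and they do not conflict with the good powers reported for standard alternatives at $n=20$ and $n=50$.

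We do not know whether the lower bound of Theorem 5.3 holds for all weights on $(-1,1)$, or whether monotonicity of $\omega$ can be dropped in Theorem 4.2. Data-dependent weights are not covered by either result. It would also be of interest to decide whether the moment generating function test of Meintanis (2004) has the same triple-logarithmic radius as $S_n$.

## Appendix: Linear representation of the estimators

For a non-constant sample, $M_n$ is strictly convex and tends to infinity at the boundary of its domain and at infinity. So its minimiser exists and is unique.

Now sample from a regular sequence. The gradient of $M_n$ at $(1,0)$ is $n^{-1}\sum_j(\psi(X_j),-V'(X_j))$. Its mean is $o(n^{-1/2})$ and its summands have bounded variances, so it is $O_{\mathbb P}(n^{-1/2})$. The Hessian at $(1,0)$ converges in probability to $\operatorname{diag}(1/c_2,1/c_1)$, where
$$1/c_1=\int V''f>0,\qquad1/c_2=1+\int x^2V''f>0 .$$

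Since $V'''$ is bounded, the third derivatives of $M_n$ near $(1,0)$ are at most $C(1+n^{-1}\sum_j|X_j|^3)$. This is bounded by a constant with probability tending to one. The Hessian is then uniformly positive definite on a fixed ball around $(1,0)$. By convexity, $(\hat\beta-1,\hat\gamma)=O_{\mathbb P}(n^{-1/2})$. Expanding the equation $\nabla M_n(\hat\beta,\hat\gamma)=0$ around $(1,0)$ gives (3).
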